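# EXACT MINIMAX POWER AGAINST SMOOTH ALTERNATIVES IN TOTAL VARIATION AND $L_p$, AND THE RANGE OF OPTIMALITY OF QUADRATIC MEASURES OF DEVIATION

Claude

*Autonomous unpublished manuscript*

A continuous positive density on the $d$-dimensional unit cube is tested against all densities whose deviation from it lies in a Hölder ball of order $s$ and has $L_p$ norm at least $\rho_n$. The limiting minimax power is found exactly, with constants given by variational problems. For $1\le p<2+d/(2s)$, which includes total variation, it is attained by a quadratic statistic of kernel type, and all asymptotically minimax tests agree in the limit under the hypothesis. In this range the same power is attained in testing independence, with unknown marginals from a compact set of continuous positive densities. For the uniform hypothesis all other finite $p$ are settled too. At $p=2+d/(2s)$ a Riesz kernel is optimal. Beyond this value the usual quadratic statistics have trivial minimum power, and a sum of local likelihood ratios is optimal. The two noncritical results are also proved for Sobolev balls of bounded functions, below an upper limit on $p$.

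*AMS 2020 subject classifications.* Primary 62G10; Secondary 62C20, 62G20.

*Key words and phrases.* Goodness of fit, independence, minimax power, total variation, Hölder class, quadratic measure, Poissonization.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\Omega=[0,1]^d$, and let $f_n$ be the kernel estimate with weight function $w$ and bandwidth $b$. Bickel and Rosenblatt [4] for $d=1$, and Rosenblatt [15] for $d\ge2$, tested $f=f_0$ by means of
$$\int (f_n-f_0)^2a\,dx. \tag{1}$$
Rosenblatt also derived a test of independence, and noted that such statistics can detect narrow peaks which escape the sample distribution function. This leaves open whether a quadratic measure is the best way to detect a smooth deviation of unknown shape, and if so with which weight function. We answer these questions in the minimax sense.

Fix $0<\alpha<1$, $L>0$ and $1\le p<\infty$. The assumptions are as follows.

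**a1.** Smoothness is measured by one of two seminorms. In the *Hölder case*, $q=\infty$, $s=m+\sigma$ with $m\ge0$ an integer and $0<\sigma\le1$, and
$$[\phi]_W=\sup_{x,y\in W}|D^m\phi(x)-D^m\phi(y)|/|x-y|^\sigma .$$
In the *Sobolev case*, $1\le q<\infty$, $s=m+1$ is an integer exceeding $d/q$, and $[\phi]_W=(\int_W|D^s\phi|^q)^{1/q}$. Arrays of derivatives carry the Euclidean norm, and $W$ is omitted when it is the whole domain.

**a2.** The density $f_0$ is continuous and positive on $\Omega$.

**a3.** $f_0\equiv1$.

Let $\mathcal F(\rho)$ be the set of densities with $[f-f_0]\le L$ and $\|f-f_0\|_p\ge\rho$. The minimax power is
$$\beta_n(\rho)=\sup_{\varphi:\,E_0\varphi\le\alpha}\ \inf_{f\in\mathcal F(\rho)}E_f\varphi .$$
Tests of level $\alpha+o(1)$ and minimum power $\beta_n(\rho_n)-o(1)$ are called *asymptotically minimax*.

The critical order of $\rho_n$ has been studied at length. See [8], [10], [13], then [2], [5] for its dependence on $f_0$, and [1], [3], [11] for independence. Exact asymptotics are due to Ermakov [7] for $L_2$ distance and ellipsoids, to Lepski and Tsybakov [14] for the supremum distance, and to Kipnis [12] for discrete uniform laws.

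The closest work is that of Ingster and Suslina [9], [10] on constraints imposed on the coordinates of a Gaussian sequence. The division of parameters below already appears there. We also borrow their method of finding a least favorable prior from a convex problem and using its likelihood ratio as a test. However, Hölder balls and total variation have no exact description by such coordinate norms, and passing to wavelets loses the constants. We cut the deviation into pieces in space instead, as in a thermodynamic limit.

Put
$$\gamma=\frac d{2s},\qquad p^*=\frac{2+\gamma}{1+\gamma/q},\qquad p^{**}=q\Big(1+\frac{2s}d\Big),\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$
A *field* is a stationary random function $\xi$ on $R^d$ with continuous paths, finite moments of orders 2 and $p$, and square integrable $R_\xi(y)=E\xi(0)\xi(y)$. It is *admissible* if $E|\xi(0)|^p\ge1$, and if $[\xi]\le1$ a.s. in the Hölder case or $E[\xi]_\Omega^q\le1$ in the Sobolev case. Set
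$$\kappa=\inf\{\|R_\xi\|_2:\ \xi\text{ admissible}\}. \tag{2}$$
Mixtures of admissible fields are admissible. Hence the $L_2$ closure of the set of these $R_\xi$ has a unique element $K$ of norm $\kappa$. It is radial, and $\hat K\ge0$.

For a kernel $H$ on $\Omega^2$ write
$$U(H)=\frac1{n(n-1)}\sum_{i\ne j}\iint H\,d(\delta_{X_i}-f_0)\,d(\delta_{X_j}-f_0),\qquad v(H)^2=\frac2{n^2}\iint H^2\,f_0\otimes f_0 .$$
For $p<p^*$ define $\tau\in(0,2)$ by $1/\tau=(2+\gamma)/p-\gamma/q-1/2$, and let
$$\omega=f_0^\tau\Big/\!\int f_0^\tau,\qquad \rho_n(x)=\rho_n\omega(x)^{1/p},\qquad b_n(x)=\Big(\frac{\rho_n(x)}{L\omega(x)^{1/q}}\Big)^{1/s},$$
$$H_n^*(x,y)=\frac{\omega(x)}{\rho_n(x)^2b_n(x)^d}\,K\Big(\frac{x-y}{b_n(x)}\Big). \tag{3}$$
For Hölder classes and $p\le2$, this dependence of bandwidth and weight on $f_0$ is that of the rate optimal test in [5].

**THEOREM 1.** *Assume* a1, a2 *and $p<p^*$. Then $0<\kappa<\infty$. Suppose that*
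$$\frac{\kappa\,n\rho_n^{2+\gamma}}{\sqrt2\,L^\gamma\|f_0\|_\tau}\to u\in(0,\infty). \tag{4}$$

*(i) $\beta_n(\rho_n)\to\Phi(u-z_\alpha)$.*

*(ii) There are kernels with $\|H_n-H_n^*\|_2=o(\|H_n^*\|_2)$ for which the tests $U(H_n)>z_\alpha v(H_n)$ are asymptotically minimax.*

*(iii) Every asymptotically minimax sequence $\varphi_n$ satisfies $E_0|\varphi_n-1\{U(H_n^*)>z_\alpha v(H_n^*)\}|\to0$.*

When $q\ge2$ we shall see that $K=w*w$ with $w\in L_2$. Under a3, $U(H_n^*)$ is then a multiple of $\int(f_n-E_0f_n)^2$ with the diagonal terms removed.

The value $p=1$ is always covered. Thus the sample size needed for power $\beta\in(\alpha,1)$ at total variation distance $\rho/2$ is, as $\rho\to0$, asymptotic to
$$\sqrt2\,\kappa^{-1}\big(z_\alpha+\Phi^{-1}(\beta)\big)L^\gamma\|f_0\|_\tau\,\rho^{-2-\gamma}.$$

Now split the coordinates into two nonempty groups, $X=(Y,Z)$. Let $\mathcal M$ be a set of product densities $f_0=g\otimes h$ satisfying a2, compact in the uniform norm. Let $\mathcal I(\rho,f_0)$ consist of the members of $\mathcal F(\rho)$ with marginals $g,h$.

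**THEOREM 2.** *Assume* a1, *$p<p^*$, and that $n\rho_n^{2+\gamma}$ has a finite positive limit. Let $u(f_0)$ be the limit in* (4). *There is one sequence of tests, of level $\alpha$ under every $f_0\in\mathcal M$, whose minimum power over $\mathcal I(\rho_n,f_0)$ tends to $\Phi(u(f_0)-z_\alpha)$ for every $f_0\in\mathcal M$. This limit cannot be improved even if the marginals are known.*

Above $p^*$ the hardest alternatives are sums of isolated peaks. Put
$$b_0=n^{-2/(4s+d)},\qquad b_1=(nL^2)^{-1/(2s+d-d/q)},\qquad r_n(t)=n^{-1/2}b_1^{-d(1-1/t)/2}.$$
Let $\pi$ range over finitely supported positive measures on compactly supported functions on $R^d$. Require $\int\|\psi\|_p^p\,d\pi\ge1$. Require also $[\psi]\le1$ on the support of $\pi$ in the Hölder case, and $\int[\psi]^qd\pi\le1$ in the Sobolev case. Define
$$\kappa_1^2=\inf_\pi\mathcal E(\pi),\qquad \mathcal E(\pi)=\iiint\big(\cosh\langle\psi,\psi'(\cdot+y)\rangle-1\big)\,dy\,\pi(d\psi)\,\pi(d\psi'). \tag{5}$$

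**THEOREM 3.** *Assume* a1, a3 *and $p^*<p<p^{**}$. Then $0<\kappa_1<\infty$. If $(\rho_n/r_n(p))^p\to c\in(0,\infty)$, then*
$$\beta_n(\rho_n)\to\Phi(\kappa_1c^\theta-z_\alpha),\qquad \theta=\frac{2s+d-d/q}{2s+d-dp/q}.$$

In the Hölder case $p^{**}=\infty$, so only $p=p^*=2+\gamma$ remains. Let $\kappa_2$ be the best constant in the inequality, for compactly supported $\psi$,
$$\kappa_2\int|\psi|^{2+\gamma}\le[\psi]^\gamma\,\mathcal R(\psi),\qquad \mathcal R(\psi)=\iint\frac{\psi(x)\psi(y)}{|x-y|^{d/2}}\,dx\,dy. \tag{6}$$
Let $S_d$ be the area of the unit sphere in $R^d$, and let $l_n=d\log n/\{(2s+d)(4s+d)\}$.

**THEOREM 4.** *Assume the Hölder case of* a1, a3 *and $p=p^*$. Then $0<\kappa_2<\infty$. If*
$$\kappa_2\,n\rho_n^pL^{-\gamma}(2S_dl_n)^{-1/2}\to u\in(0,\infty),$$
*then $\beta_n(\rho_n)\to\Phi(u-z_\alpha)$.*

The test for Theorem 3 is a sum of local likelihood ratios. That for Theorem 4 is a quadratic statistic with a truncated kernel $|x-y|^{-d/2}$. Each is combined with an auxiliary test of vanishing level.

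## 2. Proofs.

Five lemmas are established in parts A–D, and the theorems in parts E–H. We write $\eta=f-f_0$ and $H[\eta]=\iint H\,\eta\otimes\eta$. Constants $C$ do not depend on $n$. It suffices to come within an arbitrary $\delta$ of the stated level and power. One can then let $\delta\to0$ slowly, and multiply the test by a factor tending to one to obtain level $\alpha$.

On a cube $I$ of side $l$ one has the embedding inequality
$$\sup_I|\phi|\le C\big(l^{-d/p}\|\phi\|_{L_p(I)}+l^{s-d/q}[\phi]_I\big). \tag{7}$$
With $p=l=1$ it shows that the densities with $[\eta]\le L$ are uniformly bounded. With $l$ small it shows that for them $\|\eta\|_p\to0$ implies $\sup|\eta|\to0$.

### A. *Cutting and pasting.*

Put $P_W(\phi)=\int_W|\phi|^p$. Put $Q_W(\phi)=[\phi]_W^q$ in the Sobolev case, and $Q_W=0$ in the Hölder case.

A *$T$-tile* is a function $\psi$ of finite seminorm with compact support in $(0,T)^d$. In the Hölder case we also require
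$$[\psi]\le1,\qquad |D^m\psi(x)|\le\tfrac12\operatorname{dist}(x,\partial[0,T]^d)^\sigma .$$
When tiles of any sizes are placed on nonoverlapping cubes, $P$ and $Q$ add. In the Hölder case the second requirement ensures that the sum has seminorm at most 1. The sum is a tile for any cube containing the small cubes.

Given a bounded random $T$-tile $\psi$, place independent copies with independent random signs on the cubes of a grid of side $T$, and shift the grid uniformly. This *tiled field* satisfies
$$R_\xi(y)=T^{-d}E\!\int\psi(x)\psi(x+y)\,dx,\quad EP_\Omega(\xi)=T^{-d}EP(\psi),\quad EQ_\Omega(\xi)=T^{-d}EQ(\psi). \tag{8}$$
Multiplying and dilating such a field gives an admissible $\xi_0$ with $EP_\Omega\ge2$ and $EQ_\Omega\le\frac12$. In particular $\kappa<\infty$.

For small $\epsilon>0$ fix a smooth $\chi$ with compact support in $(0,1)^d$, such that $0\le\chi\le1-\epsilon$ and $\chi=1-\epsilon$ on a set of measure at least $1-\epsilon$. Put $\chi_T=\chi(\cdot/T)$ and $\zeta(y)=\int\chi(x)\chi(x+y)\,dx$.

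**LEMMA 1.** *Let $W=[0,T]^d$ and $P_W(\phi)\le MT^d$. In the Hölder case, if $[\phi]_W\le1$ and $T\ge T_0(\epsilon,M)$, then $\chi_T\phi$ is a tile. In the Sobolev case,*
$$Q(\chi_T\phi)\le Q_W(\phi)+C(\epsilon,M)T^{d-sq}.$$

The function $\phi_1(x)=T^{d/q-s}\phi(Tx)$ on $\Omega$ has the same seminorm as $\phi$, and $\|\phi_1\|_p\le M^{1/p}T^{d/q-s}$. Let $\|\cdot\|_*$ be the sum of the $L_q$ norms of the derivatives of order at most $m$. Leibniz's rule and the usual interpolation inequality give, for every $\delta>0$,
$$[\chi\phi_1]\le(1-\epsilon)[\phi_1]+C_\epsilon\|\phi_1\|_*,\qquad \|\phi_1\|_*\le\delta[\phi_1]+C_\delta\|\phi_1\|_p .$$
Hence $[\chi\phi_1]\le(1-\epsilon/2)[\phi_1]+CT^{d/q-s}$. Convexity of the $q$th power gives the Sobolev assertion. In the Hölder case $\sup|D^m(\chi\phi_1)|\le C_\epsilon\|\phi_1\|_*$, which is arbitrarily small for large $T$. Since $\chi$ vanishes near $\partial\Omega$, both requirements on a tile are met.

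**LEMMA 2.** *(i) Let $0\le\delta<\frac12$. If a bounded random $T$-tile has $EP(\psi)\ge(1-\delta)T^d$ and $EQ(\psi)\le(1+\delta)T^d$, then*
$$T^{-d}E\langle\psi,K*\psi\rangle\ge\kappa^2-C\delta,$$
*with $C$ independent of $T$ and $\psi$.*

*(ii) For each $\delta>0$ there are $T$ and a symmetric random $T$-tile, with $\sup|\psi|$ and $Q(\psi)$ bounded, such that*
$$EP(\psi)>T^d,\qquad EQ(\psi)<T^d,\qquad \|E\,\psi\otimes\psi\|_2^2\le T^d(\kappa+\delta)^2 .$$
*Its integral over every line parallel to an axis is zero.*

Since $K$ is the point of least norm in a convex set, $\langle K,R_\xi\rangle\ge\kappa^2$ for all admissible $\xi$. The mixture of the tiled field and $\xi_0$, with weights $1-2\delta$ and $2\delta$, is admissible. Together with (8) this gives (i).

For (ii) take an admissible $\xi$ with $\|R_\xi\|_2<\kappa+\delta$. On replacing it by $\lambda^{s/2}\xi(\cdot/\lambda)$, with $\lambda$ slightly above 1, we may assume $EP_\Omega(\xi)>1$ and $EQ_\Omega(\xi)<1$. Let
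$$\psi_0=\chi_T\xi\;1\{P_W(\xi)\le MT^d,\ Q_W(\xi)\le M'\}.$$
The averages $T^{-d}P_W(\xi)$ are uniformly integrable. Choose $\epsilon,M,T,M'$ in this order. By Lemma 1 and (7), $\psi_0$ is then a bounded tile with $EP(\psi_0)>T^d$ and $EQ(\psi_0)<T^d$.

The operator $E\psi_0\otimes\psi_0$ is dominated by the operator with kernel $\chi_T(x)R_\xi(x-y)\chi_T(y)$. The Hilbert–Schmidt norm is monotone on nonnegative operators, so $\|E\psi_0\otimes\psi_0\|_2^2\le T^d\|R_\xi\|_2^2$.

Finally let $k$ be even, and let $\varepsilon^1,\dots,\varepsilon^d$ be independent and uniform on the sign vectors of length $k$ with sum zero. The $kT$-tile
$$\psi=\sum_{z\in\{0,\dots,k-1\}^d}\varepsilon^1_{z_1}\cdots\varepsilon^d_{z_d}\,\psi_0(\cdot-Tz)$$
is symmetric and has zero line integrals. Its covariance is a tensor product, so the squared norm is multiplied by $\{k^2/(k-1)\}^d$. The volume, $P$ and $Q$ are multiplied by $k^d$. Taking $k$ large proves (ii).

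We can now justify the remark after Theorem 1. Let $q\ge2$, and let $g_0$ be a smooth compactly supported kernel reproducing polynomials of degree $m$. Admissible fields satisfy $E(\xi-g_0*\xi)(0)^2\le C$ and $E(g_0*\xi)(0)^2\le C\|R_\xi\|_2$. So $R_\xi(0)$ is bounded along a minimizing sequence, and $\hat K$ is integrable by Fatou's lemma. Take $\hat w=\hat K^{1/2}$.

### B. *Quadratic statistics.*

A sequence of symmetric kernels is *regular* if
$$\|H_n\|_2=O(n),\qquad \sup_x\int|H_n(x,y)|\,dy=o(n),$$
and if, for each $\delta>0$, the integral of $H_n^2$ over $\{|x-y|>\delta\}\cup\{|H_n|>\delta n^2\}$ is $o(n^2)$. Linear combinations of regular sequences are regular.

For independence we use the average $U^*(H)$, over distinct indices $i,j,k,l$, of
$$\iint H\,d(\delta_{X_i}-\delta_{(Y_i,Z_j)})\,d(\delta_{X_k}-\delta_{(Y_k,Z_l)}).$$
In the next lemma $f$ and $f_0$ may depend on $n$, provided both are uniformly bounded.

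**LEMMA 3.** *Let $H_n$ be regular, with $v(H_n)$ bounded away from zero. Unless $\eta=0$, let $H_n$ be nonnegative definite. Then $U(H_n)$ has mean $H_n[\eta]$ and variance at most $C+o(1)H_n[\eta]$. If $\sup|\eta|\to0$ and $H_n[\eta]=O(1)$, then $(U(H_n)-H_n[\eta])/v(H_n)$ is asymptotically standard normal. The same holds for $U^*(H_n)$ when $f_0$ is the product of the marginals of $f$.*

Write $\delta_{X_i}-f_0=\eta+(\delta_{X_i}-f)$. This splits $U$ into its mean, a linear term and a degenerate term. The operator norm of $H_n$ is $o(n)$, so the linear term has variance at most $Cn^{-1}\|H_n\eta\|_2^2=o(1)H_n[\eta]$.

The kernel $\bar H$ of the degenerate term differs from $H_n$ by $o(n)$ uniformly. The variance of this term is therefore bounded, and equals $v(H_n)^2+o(1)$ if $\sup|\eta|\to0$. By a truncation of negligible variance we may assume $\sup|\bar H|=o(n^2)$.

De Jong's theorem ([6], Proposition 3.2) gives asymptotic normality of a degenerate statistic of this form, with variance of exact order one, provided
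$$n^{-6}E\bar H_{12}^4+n^{-5}E\bar H_{12}^2\bar H_{13}^2+n^{-4}E\bar H_{12}\bar H_{23}\bar H_{34}\bar H_{41}\to0,$$
where $\bar H_{ij}=\bar H(X_i,X_j)$. The three expectations are at most $Cn^2$ times, respectively,
$$\sup\bar H^2,\qquad \sup|\bar H|\cdot\sup_x\!\int|\bar H|\,dy,\qquad \Big(\sup_x\!\int|\bar H|\,dy\Big)^2 .$$
These are $o(n^4)$, $o(n^3)$ and $o(n^2)$, as required.

For $U^*$ write $\delta_{X_i}-\delta_{(Y_i,Z_j)}$ as
$$\eta+(\delta_{X_i}-f)-(\delta_{Y_i}-g)\otimes h-g\otimes(\delta_{Z_j}-h)-(\delta_{Y_i}-g)\otimes(\delta_{Z_j}-h),$$
and expand in both arguments. Each random term is degenerate in all of the $r$ observations that it involves. Its variance is at most $Cn^{-r}$ times the second moment of its kernel. Terms containing $\eta$ thus have variance $o(1)H_n[\eta]$, and terms with $r\ge3$ have variance $O(1/n)$.

Apart from the degenerate term of $U$, there remain terms with $r=2$ in which $H_n$ is integrated against $g$ or $h$. Split this integral at distance $\delta$ from the diagonal. By the Schwarz inequality the second moment is at most $C\delta n^2+o(n^2)$, for every $\delta>0$. These terms are negligible too, and the lemma is proved.

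The lemma will be applied as follows. Suppose $H_n[\eta]\ge\mu$ on a set of alternatives with $[\eta]\le L$, and that on this set boundedness of $H_n[\eta]$ forces $\|\eta\|_p\to0$. Consider subsequences along which $H_n[\eta]$ is bounded or tends to infinity. One finds that the test $U(H_n)>z_\alpha v(H_n)$ has level $\alpha+o(1)$ and minimum power at least
$$\Phi(\mu/v(H_n)-z_\alpha)-o(1). \tag{9}$$

### C. *Poissonization.*

A *block prior* is a sum $\eta=\sum\eta_z$ of independent symmetric random functions with integral zero, supported on nonoverlapping cubes $I_z$ whose diameters tend uniformly to zero. We require $\sup|\eta|\le\delta_n\to0$, and $f_0+\eta\in\mathcal F(\rho_n)$ with probability tending to one.

As in [15], a Poisson sample size makes the cubes independent. Give it mean $n'=n+n^{2/3}$. A test based on $n$ observations can then be carried out with probability tending to one. The likelihood ratio of the mixture is
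$$\Lambda_n=\prod_z(1+V_z),\qquad 1+V_z=E_\eta\prod_i\big(1+(\eta_z/f_0)(X_i)\big).$$
Under $f_0$ the $V_z$ are independent and centered. With $\eta_z'$ an independent copy of $\eta_z$,
$$E_0V_z^2=E\cosh\Big(n'\!\int\eta_z\eta_z'/f_0\Big)-1. \tag{10}$$

**LEMMA 4.** *(i) Suppose $\sum E_0V_z^2\to v^2$ and the $V_z$ satisfy Lindeberg's condition. Then $\log\Lambda_n$ tends in law under $f_0$ to $N(-v^2/2,v^2)$. Tests of level $\alpha+o(1)$ have average power at most $\Phi(v-z_\alpha)+o(1)$.*

*(ii) With $C_n=E\,\eta\otimes\eta$, the hypothesis of (i) holds if*
$$n\delta_n^2\max|I_z|\to0,\qquad \frac{n^2}2\iint\frac{C_n^2}{f_0\otimes f_0}\to v^2 .$$

In (i), $\log\Lambda_n=\sum V_z-\frac12\sum V_z^2+o_P(1)$, which has the stated limit. Le Cam's lemmas and the Neyman–Pearson lemma give the bound on the power.

For (ii), expand the product defining $V_z$. The terms of different degrees are orthogonal, and their variances are the terms of the power series in (10). The argument of the hyperbolic cosine tends to zero uniformly. So the term $V_z'$ of degree two carries all but a vanishing fraction of the variance, and $\sum E_0V_z^2\to v^2$. This settles the case $v=0$.

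Let $v>0$. Given the sample size, $\sum V_z'$ is $(1+o_P(1))U(H_n)$ for the regular kernel $H_n=\frac12n^2C_n/(f_0\otimes f_0)$. It is asymptotically normal by Lemma 3. Since $\max E_0V_z^2\to0$, Feller's converse to the central limit theorem gives Lindeberg's condition for the $V_z'$, and hence for the $V_z$.

### D. *Auxiliary tests.*

Cutting is harmless only if $|\eta|^p$ is neither too concentrated nor too diffuse. The next lemma shows that other deviations are easy to detect.

**LEMMA 5.** *Consider densities with $[\eta]\le L$.*

*(i) For $1\le t<p^*$ there are regular nonnegative definite kernels $G_n$ such that $G_n[\eta]\le M$ implies $\|\eta\|_t\le C_Mb_0^s$.*

*(ii) Assume* a3. *Fix $\delta>0$ and finitely many $t\in(p^*,p^{**})$. There are a constant $M_0$ and, for large $n$, a test of level $\delta$ with the following property. Each $f$ is either rejected with probability at least $1-\delta$, or satisfies, for these $t$ and uniformly in $f$,*
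$$\int_\Omega|\eta|^t\le M_0\,r_n(t)^t,\qquad \int_{D_n}|\eta|^t=o(r_n(t)^t). \tag{11}$$
*Here $D_n$ is a layer along $\partial\Omega$ of width of order $b_1^{1/2}$. In the Hölder case the second relation can also be had for $t=p^*$.*

Let $\Pi_j$ be the orthogonal projection on the functions that are polynomials of degree at most $m$ on each dyadic cube of side $2^{-j}$. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. Polynomial approximation gives
$$\|\Delta_j\eta\|_q\le C2^{-js},\qquad \|\eta-\Pi_j\eta\|_t\le C2^{-j\{s-(d/q-d/t)_+\}}. \tag{12}$$
For suitable $J$, $r$ and a small $\epsilon_0>0$ we shall have
$$\|\Delta_j\eta\|_r\le Cn^{-1/2}2^{jd(1-1/r)/2+\epsilon_0|j-J|}. \tag{13}$$
If $0\le\vartheta\le1$ and $1/t\ge\vartheta/q+(1-\vartheta)/r$, Hölder's inequality then yields
$$\|\Delta_j\eta\|_t\le C2^{\epsilon_0|j-J|-j\vartheta s}\big(n^{-1/2}2^{jd(1-1/r)/2}\big)^{1-\vartheta}. \tag{14}$$

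For (i) let $2^{-J}\asymp b_0$ and $2^{J'd}\asymp n^2$, and put
$$G_n=n\sum_{j\le J'}2^{-\epsilon_0|j-J|-jd/2}\,\Pi_j .$$
The kernel of $\Pi_j$ is bounded by $C2^{jd}$ and vanishes unless both arguments lie in one cube. Since $J\to\infty$ and $J'-J\to\infty$, $G_n$ is regular.

If $G_n[\eta]\le M$, then (13) holds for $r=2$ and $j\le J'$. The right side of (14) becomes $Cb_0^s2^{\epsilon_0|j-J|+e(j-J)}$, where $e=(1-\vartheta)d/4-\vartheta s$. This exponent vanishes at $\vartheta=d/(4s+d)$, and there $\vartheta/q+(1-\vartheta)/2=1/p^*<1/t$. We may therefore take $\vartheta$ slightly larger for $j>J$ and slightly smaller for $j\le J$. For small $\epsilon_0$ the sum over $j\le J'$ is at most $C_Mb_0^s$.

By (12), the remainder $\|\eta-\Pi_{J'}\eta\|_t$ is $O(b_0^s)$ if $t\le q$. If $t>q$, then $t<p^*<2$ and the remainder is $O(1/n)$. This proves (i).

For (ii) let $2^{-J}\asymp b_1$ and $j_0=\lfloor J/2\rfloor$. Let $D_n$ be the union of the cubes of level $j_0$ that meet $\partial\Omega$. Take an orthonormal basis $e_{ji}$ of the range of $\Pi_j$, each element supported in one cube, and put $a_{ji}=n^{1/2}\langle\eta,e_{ji}\rangle$. Let $w_{ji}=2^{-jd/2}$, multiplied by $2^{j_0/2}$ when $j\ge j_0$ and the cube lies in $D_n$. Then $w_{ji}\le1$ and $\sum_iw_{ji}^2\le C$. For a large integer $k$ set
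$$\Gamma=\sum_{j\ge0}2^{-\epsilon_0|j-J|}\Gamma_j,\qquad \Gamma_j=\sum_iw_{ji}(a_{ji}^2+a_{ji}^{2k}).$$

Except on an event of vanishing probability, the data supply $2k$ independent Poisson samples of mean size $n/(4k)$. Each gives an unbiased estimate of $a_{ji}$ with bounded variance. Products of two and of $2k$ of these give an unbiased estimate of $a_{ji}^2+a_{ji}^{2k}$, with variance at most $C(1+a_{ji}^{4k-2})$.

Different cubes of one level are independent. So the resulting estimate of $\Gamma_j$ has standard deviation at most $C(1+\Gamma_j^{1-1/(2k)})$. By the triangle inequality and concavity, that of $\Gamma$ has standard deviation at most $C(1+\Gamma^{1-1/(2k)})$. Reject when it exceeds $M/2$. For large $M$, Chebyshev's inequality gives level $\delta$, and power at least $1-\delta$ whenever $\Gamma\ge M$.

Suppose then that $\Gamma<M$. Equivalence of norms on polynomials gives (13) for $2\le r\le2k$. On $D_n$, for $j>j_0$, it holds with an extra factor $2^{-j_0/(2r)}$. When $1/t=\vartheta/q+(1-\vartheta)/r$, the right side of (14) is
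$$Cr_n(t)\,2^{\epsilon_0|j-J|+e(j-J)},\qquad 2e=d(1-1/t)-\vartheta(2s+d-d/q).$$
At the value $\vartheta\in(0,1)$ for which $e=0$, the condition $2<r<\infty$ is equivalent to $p^*<t<p^{**}$. So $\vartheta$ can again be moved to either side. For large $k$ and small $\epsilon_0$, the terms $\|\Delta_j\eta\|_t/r_n(t)$ decay geometrically in $|j-J|$. On $D_n$ each term with $j-J$ fixed tends to zero. This proves (11).

Finally take the Hölder case with $t=p^*$, where $r_n(t)\asymp b_0^s$. The levels $j\le j_0$ contribute $o(r_n(t))$, by taking $\vartheta=0$. The levels $j>3J$ do so by (12). For the others take $r=2$, so that $e=0$. On $D_n$ their sum is at most $CJ2^{2\epsilon_0J-j_0/(2t)}r_n(t)$, which is $o(r_n(t))$ for small $\epsilon_0$. The lemma is proved.

### E. *Proof of Theorem 1.*

Assume at first only that $n\rho_n^{2+\gamma}$ has a finite positive limit, and define $u\ge0$ by (4). Then $\rho_n\asymp b_0^s$ and $b_n(x)\asymp b_0$. The definition of $\tau$ gives
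$$\rho_n(x)^4b_n(x)^d=\rho_n^{4+2\gamma}L^{-2\gamma}\,\omega(x)f_0(x)^2/\|f_0\|_\tau^2. \tag{15}$$
Partition $\Omega$ into small fixed cubes $\Omega_i$. Let $\omega_i$ be the mean of $\omega$ on $\Omega_i$. Define $\rho_{ni}$ and $b_{ni}$ as $\rho_n(x)$ and $b_n(x)$, with $\omega_i$ in place of $\omega(x)$.

*The bound on the power.* Fill $\Omega_i$, up to a vanishing volume, with cubes of side $Tb_{ni}$. On each place an independent copy of $\rho_{ni}\psi(\cdot/b_{ni})$, with $\psi$ from Lemma 2(ii). By the law of large numbers, $\|\eta\|_p^p/\rho_n^p\to T^{-d}EP(\psi)>1$. In the Sobolev case $[\eta]^q/L^q\to T^{-d}EQ(\psi)<1$, and in the Hölder case $[\eta]\le L$. So this is a block prior.

Since $n\rho_n^2b_0^d\to0$, Lemma 4(ii) applies, with
$$v^2\le(\kappa+\delta)^2\lim\frac{n^2}2\sum_i\rho_{ni}^4b_{ni}^d\int_{\Omega_i}f_0^{-2}.$$
By (15) the right side approaches $u^2$ as $\delta$ and the mesh tend to zero. Hence $\limsup\beta_n\le\Phi(u-z_\alpha)$.

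If $\kappa$ were zero, this would give $\beta_n\to\alpha$ however large the limit of $\rho_n/b_0^s$. But for a large limit, Lemma 5(i) makes $G_n[\eta]$ large on $\mathcal F(\rho_n)$. By the variance bound of Lemma 3, a test based on $U(G_n)$ then has power near one. Thus $\kappa>0$.

*The test.* Fix $t\in(p,p^*)$ and the corresponding $G_n$. Put $K_T=K\,\zeta(\cdot/T)$ and
$$F_n(x,y)=\sum_i1_{\Omega_i}(x)1_{\Omega_i}(y)\,\frac{\omega_i}{\rho_{ni}^2b_{ni}^d}\,K_T\Big(\frac{x-y}{b_{ni}}\Big),\qquad H_n=F_n+\epsilon G_n .$$
These kernels are nonnegative definite. They are regular because $K_T\in L_2$ has compact support and $n^2b_0^d\to\infty$. We claim that for large $T$, and then large $n$,
$$H_n[\eta]\ge(\kappa^2-C\epsilon)\,\|\eta\|_p^2/\rho_n^2\quad\text{on }\mathcal F(\rho_n), \tag{16}$$
with $C$ independent of $\epsilon$.

By scaling $\eta$ down we may assume $\|\eta\|_p=\rho_n$. We may also assume $G_n[\eta]\le\kappa^2/\epsilon$, and then $\|\eta\|_t\le C_\epsilon\rho_n$. Let $\phi_i(x)=\eta(b_{ni}x)/\rho_{ni}$ on $\Omega_i/b_{ni}$, and zero elsewhere. In the Hölder case $[\phi_i]\le1$ on that cube. In both cases, with integrals taken over these cubes,
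$$\sum_i\omega_ib_{ni}^dP(\phi_i)=1,\qquad \sum_i\omega_ib_{ni}^dQ(\phi_i)\le1,\qquad \sum_i\omega_ib_{ni}^d\int|\phi_i|^t\le C_\epsilon. \tag{17}$$

Give the pairs $(i,y)$ the measure $\nu=\omega_ib_{ni}^d\,dy$, and put $\psi_{iy}=\chi_T\,\phi_i(y+\cdot)$. Fubini's theorem gives
$$F_n[\eta]=T^{-d}\!\int\langle\psi_{iy},K*\psi_{iy}\rangle\,d\nu,\qquad T^{-d}\!\int P(\psi_{iy})\,d\nu=\int\chi^p. \tag{18}$$
Call $(i,y)$ good if the window $W=y+[0,T]^d$ lies in $\Omega_i/b_{ni}$ and $P_W(\phi_i)\le MT^d$. The good pairs have measure at most 1. By (17), the other pairs whose windows meet $\Omega_i/b_{ni}$ have measure at most $1/M+o(1)$. By Hölder's inequality and (17), they contribute at most $C_\epsilon(1/M+o(1))^{1-p/t}$ to the second expression in (18). Choose $M$ to make this less than $\epsilon$, and then take $T$ large.

Draw $\psi_{iy}$ according to $\nu$ on the good pairs, and take zero with the remaining probability. By Lemma 1 and (17), this is a random tile with $EP\ge(1-C\epsilon)T^d$ and $EQ\le(1+\epsilon)T^d$. The first integrand in (18) is nonnegative for all pairs. Lemma 2(i) now gives (16).

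Dilations act continuously on $L_2$. Hence $\limsup n^{-1}\|H_n-H_n^*\|_2$ is arbitrarily small when $\epsilon$ and the mesh are small and $T$ is large. Also, by (15),
$$v(H_n^*)^2\sim\frac{2\kappa^2}{n^2}\int\frac{\omega^2f_0^2}{\rho_n(x)^4b_n(x)^d}\,dx\to\frac{\kappa^4}{u^2}.$$
Now (9) and (16) prove (i) and (ii).

*Uniqueness.* Let $\varphi_n$ be asymptotically minimax. Choose the prior above with $v\le u+\delta$; necessarily $v\ge u$. Put $k=\exp(vz_\alpha-v^2/2)$ and $\varphi_n^0=1\{\Lambda_n>k\}$. Comparing levels and average powers gives
$$E_0|\varphi_n^0-\varphi_n|\,|\Lambda_n-k|=E_0(\varphi_n^0-\varphi_n)(\Lambda_n-k)\le\delta+o(1).$$
Since $\Lambda_n$ has a lognormal limit, $\limsup E_0|\varphi_n^0-\varphi_n|\le C\delta^{1/2}$. As $\delta$ is arbitrary, any two asymptotically minimax sequences agree in the limit under $f_0$. The sequence in (ii) agrees with the test based on $H_n^*$, since $E_0U(H_n-H_n^*)^2\to0$. This proves (iii).

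### F. *Unknown marginals.*

The prior of part E has zero line integrals and leaves the marginals unchanged. This gives the last assertion of Theorem 2.

The proof of (16) uses only the boundedness, seminorm and $L_p$ norm of $\eta$. So (16) remains true when the kernel is built from any $f_1\in\mathcal M$ in place of the true product $f_0$.

Take a finite $\epsilon$-net of $\mathcal M$. From the first $\lfloor n^{1/2}\rfloor$ observations form histograms of the two marginals, with small fixed cells. Select the net point $f_1$ nearest to their product. By equicontinuity, $\sup|f_1-f_0|\le3\epsilon$ with probability tending to one. This holds uniformly over all laws whose product of marginals is in $\mathcal M$.

With the remaining observations reject when $U^*(H_n)>(z_\alpha+C\epsilon)v(H_n)$, where $H_n$ and $v$ are computed from $f_1$. Passing from $f_1$ to $f_0$ changes $v(H_n)$ and $u$ by factors $1+O(\epsilon)$. Lemma 3 allows $f_0$ to vary with $n$, so for suitable $C$ the level is at most $\alpha+o(1)$ uniformly on $\mathcal M$. As in (9), the minimum power comes arbitrarily close to $\Phi(u(f_0)-z_\alpha)$, again uniformly. Theorem 2 follows.

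### G. *Isolated peaks.*

Put $N=b_1^{-d}$, $A=(nb_1^d)^{-1/2}$ and $\phi(x)=\eta(b_1x)/A$. Then $A\to0$ and
$$\int|\phi|^t=N^{1/2}(\|\eta\|_t/r_n(t))^t .$$
The condition $[\eta]\le L$ becomes $[\phi]\le1$ in the Hölder case and $Q(\phi)\le N^{1/2}$ in the Sobolev case.

If the constraint in (5) is changed to $\int P\,d\pi\ge c$, the infimum becomes $\kappa_1^2c^{2\theta}$. In the Hölder case this follows on multiplying $\pi$ by $c$. In the Sobolev case replace $\psi$ by $\lambda^{d/2}\psi(\lambda\,\cdot)$, and multiply $\pi$ by $\lambda^{d-sq-dq/2}$. This preserves $\int Q\,d\pi$. It multiplies $\int P\,d\pi$ by $\lambda^{dp/2-sq-dq/2}$, and $\mathcal E^{1/2}$ by the $\theta$th power of this factor. The same scaling shows that $\kappa_1<\infty$.

We shall use the nonnegative definite form
$$B(\pi,\pi')=\iint(\cosh\langle\psi,\psi'\rangle-1)\,d\pi\,d\pi'=\sum_{k\ge1}\frac{\big\langle\int\psi^{\otimes2k}d\pi,\int\psi^{\otimes2k}d\pi'\big\rangle}{(2k)!}. \tag{19}$$
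For a Poisson sample of mean size $n$, the points $X_i/b_1$ have intensity $A^{-2}(1+A\phi)$. For a bounded $\psi$ supported in a cube $W\subset\Omega/b_1$ of fixed size, put
$$\Lambda(\psi)=e^{-\int\psi/A}\prod_i\big(1+A\psi(X_i/b_1)\big).$$
The exponential formula for Poisson processes gives $E\Lambda(\psi)=e^{\langle\psi,\phi\rangle}$ and, for $k\le4$,
$$E\prod_{i\le k}\Lambda(\psi_i)=\exp\Big\{\sum_i\langle\psi_i,\phi\rangle+\sum_{i<j}\langle\psi_i,\psi_j\rangle+O\big(A+A\|\phi\|_{L_1(W)}\big)\Big\}. \tag{20}$$
Replacing $n$ by $n\pm n^{2/3}$ does not change $c$, so these formulas serve for both bounds.

*The bound on the power.* Choose $\pi$ with $\int P\,d\pi>c$, $\int Q\,d\pi<1$ and $\mathcal E(\pi)<(\kappa_1c^\theta+\delta)^2$. Cut $[0,T]^d$ into two halves. Choose $y,y'$ independently and uniformly, one in each half, at least a large fixed distance from the boundaries of the halves. Let $\tilde\pi$ be the measure induced on the tiles
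$$\pm\{\psi(\cdot-y)-\psi(\cdot-y')\}$$
when $\psi$ has measure $\frac12T^d\pi$ and the sign is random. These tiles have integral zero, and the integrals of $P$ and $Q$ are multiplied by $T^d$.

The inner product of two such tiles is a sum of two bounded terms, one from each half. Given the shapes and signs these are independent, and each is nonzero with probability $O(T^{-d})$. Therefore $T^{-d}B(\tilde\pi,\tilde\pi)\to\mathcal E(\pi)$ as $T\to\infty$.

On each of the $(1+o(1))N/T^d$ cubes of side $T$, independently, let $\phi$ be drawn from $N^{-1/2}\tilde\pi$, and be zero with the remaining probability. By the law of large numbers this is a block prior. By (10) and (20), $\sum E_0V_z^2\to T^{-d}B(\tilde\pi,\tilde\pi)$ and $\sum E_0V_z^4=O(1/N)$. Lemma 4(i) gives
$$\limsup\beta_n\le\Phi(\kappa_1c^\theta-z_\alpha).$$
Lemma 5(ii) gives power near one for large $c$. Hence $\kappa_1>0$.

*Reduction of an alternative to tiles.* Fix a small $\delta$ and $p^*<t_1<p<t_2<p^{**}$. Apply the test of Lemma 5(ii). It remains to treat those $\phi$ with $\int|\phi|^t\le M_0N^{1/2}$ for $t=t_1,p,t_2$, whose mass in the boundary layer is $o(N^{1/2})$. Here mass means the integral of $|\phi|^p$.

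Lay down a uniformly shifted grid of side $T\ge1$, and keep the cubes $W$ inside $\Omega/b_1$. Identify each with $[0,T]^d$, and put $\psi_W=\chi_T\phi$. The expected mass on which $\chi_T\ne1-\epsilon$ is at most $\epsilon M_0N^{1/2}$. So for small $\epsilon$ and large $n$, with probability at least $1-\delta$,
$$\sum_WP(\psi_W)\ge(c-\delta)N^{1/2}.$$
Condition on such a shift, and discard three kinds of cubes.

(a) Those with $P_W>MT^d$. By Jensen's inequality their mass is at most $M^{1-t_2/p}M_0N^{1/2}$.

(b) Those with $P_W\le\delta Q_W$. Their mass is at most $\delta N^{1/2}$.

(c) The remaining ones with $P_W\le\delta_1$. On these $Q_W\le\delta_1/\delta$. By (7), $|\phi|\le\delta_2$ there, where $\delta_2\to0$ as $\delta_1\to0$, uniformly in $T$. Their mass is at most $\delta_2^{p-t_1}M_0N^{1/2}$.

Choose $M$ and $\delta_1$, independently of $T$, so that each loss is at most $\delta N^{1/2}$. At most $M_0N^{1/2}/\delta_1$ cubes are retained. Now fix $T$ large. By Lemma 1, and since $sq>d$, the retained $\psi_W$ are tiles with $\sum Q(\psi_W)\le(1+\delta)N^{1/2}$.

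Put $c'=(c-4\delta)/(1+\delta)$. Let $\mathcal C$ be the convex set of finitely supported measures on $T$-tiles with $\int P\,d\pi\ge c'T^d$ and $\int Q\,d\pi\le T^d$. We have shown that
$$\pi_\phi=(1+\delta)^{-1}T^dN^{-1/2}\sum_{W\text{ retained}}\delta_{\psi_W}\in\mathcal C .$$
Its total measure is bounded, and by (7) its tiles are uniformly bounded. So $B(\pi_\phi,\pi_\phi)$ is bounded independently of $n$ and $\phi$.

Let $\lambda_T^2=\inf_{\mathcal C}T^{-d}B(\pi,\pi)$. We claim that $\lambda_T\ge\kappa_1c'^{\,\theta}$. For $\pi\in\mathcal C$ the function
$$k(y)=\iint(\cosh\langle\psi,\psi'(\cdot+y)\rangle-1)\,d\pi\,d\pi$$
is continuous, positive definite and zero outside $(-T,T)^d$. Its $T$-periodization is positive definite, and so is bounded by its value $k(0)$ at the origin. Hence $\int k\le T^dk(0)$. This says that $\mathcal E(T^{-d}\pi)\le T^{-d}B(\pi,\pi)$, which proves the claim.

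In the Hilbert space defined by $B$, let $\pi^*$ be the point of least norm in the closure of $\mathcal C$. Then $B(\pi^*,\pi_\phi)\ge T^d\lambda_T^2$. Since the $\pi_\phi$ are bounded in norm, a single $\pi\in\mathcal C$ close to $\pi^*$ satisfies, for all of them,
$$\frac{T^{-d}B(\pi,\pi_\phi)}{\{T^{-d}B(\pi,\pi)\}^{1/2}}\ge\kappa_1c'^{\,\theta}-\delta. \tag{21}$$

*The test.* With $\Lambda$ computed in the cube $W$, let
$$Y_W=\int\big\{\tfrac12\Lambda(\chi_T\psi)+\tfrac12\Lambda(-\chi_T\psi)-1\big\}\,\pi(d\psi),\qquad S=N^{-1/2}\sum_WY_W .$$
The $Y_W$ are independent. Under the hypothesis $S$ is asymptotically $N(0,v^2)$, by (20) and Liapunov's theorem. Multiplication by $\chi_T$ decreases the norm of every tensor in (19), so $v^2\le T^{-d}B(\pi,\pi)$.

Under an alternative, $EY_W=B(\pi,\delta_{\psi_W})\ge0$ for every $W$. The retained cubes contribute at least $T^{-d}B(\pi,\pi_\phi)$ to $ES$. This is positive, so $v>0$.

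Take $M_2>MT^d$ large. At most $M_0N^{1/2}/M_2$ cubes have $P_W>M_2$, and $Y_W$ is bounded below by a constant. So these cubes contribute at least $-\delta v$ to $S$. On the other cubes the fourth moments are bounded, by (20). For each $\delta'>0$, all but $O(N^{1/2})$ of them have $P_W\le\delta'$. Their contribution to $S$, centered, is thus asymptotically $N(0,v^2)$.

Reject if the auxiliary test rejects or if $S>z_{\alpha-\delta}v$. The level is at most $\alpha+o(1)$. By (21) the minimum power is at least
$$\Phi(\kappa_1c'^{\,\theta}-2\delta-z_{\alpha-\delta})-\delta-o(1).$$
This proves Theorem 3.

### H. *The critical exponent.*

Here $sp=2s+d/2$, $l_n\sim\log(b_1/b_0)$, and $r_n(p)^p\asymp1/n=o(\rho_n^p)$.

Positivity of $\kappa_2$ follows from a pointwise argument of Hedberg's type. Let $[\psi]\le1$, let $\psi=\sum_{j\in Z}\psi_j$ be a Littlewood–Paley decomposition, and put $S^2=\sum2^{-jd/2}\psi_j^2$. Then $|\psi_j|\le\min(C2^{-js},2^{jd/4}S)$. Summing gives $|\psi|^p\le CS^2$. Also $\int S^2\le C\mathcal R(\psi)$, because
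$$\mathcal R(\psi)=c_d\int|\hat\psi(\nu)|^2|\nu|^{-d/2}d\nu. \tag{22}$$

*The test.* Let $K_0$ be the convolution of $|x|^{-d/2}$ with a function whose Fourier transform is smooth, radial, compactly supported, between 0 and 1, and equal to 1 on the unit ball. Then $K_0$ is bounded and positive definite, and $K_0(x)\sim|x|^{-d/2}$ at infinity. Put $K_n=b_0^{-d/2}K_0(\cdot/b_0)$ and
$$H_n(x,y)=n\,l_n^{-1/2}K_n(x-y)\,\zeta\big((x-y)/(Tb_1)\big).$$
This kernel is regular and nonnegative definite, and $v(H_n)^2\to2S_d\zeta(0)^2\le2S_d$.

Extend $\eta$ by zero, and put $\eta_y=\chi((\cdot-y)/(Tb_1))\,\eta$. As in (18),
$$H_n[\eta]=n\,l_n^{-1/2}(Tb_1)^{-d}\int\langle\eta_y,K_n*\eta_y\rangle\,dy .$$
Apply Lemma 5(ii) with some $t>p$, including the boundary estimate at $p^*$, and consider the alternatives that it leaves. Call a window good if it lies in $\Omega$ and has $P_W(\phi)\le T^d$, in the notation of part G. As in (a), the other windows contribute only $O(r_n(p)^p)$ to
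$$(Tb_1)^{-d}\int\|\eta_y\|_p^p\,dy=\|\eta\|_p^p\int\chi^p .$$

Fix $T$ large. For a good window, Lemma 1 gives $[\eta_y]\le L$. The differences of $\eta_y$ of order $m+1$ and step at most $b_0$ have squared $L_2$ norm at most $Cb_0^{2s}(Tb_1)^d$. Averaging Plancherel's formula over the steps gives the same bound for $\int_{|\nu|>1/b_0}|\hat\eta_y|^2$. By (6) and (22),
$$\langle\eta_y,K_n*\eta_y\rangle\ge\kappa_2L^{-\gamma}\|\eta_y\|_p^p-Cb_0^{2s+d/2}(Tb_1)^d .$$
Since $b_0^{2s+d/2}=1/n$, it follows that
$$H_n[\eta]\ge n\,l_n^{-1/2}\kappa_2L^{-\gamma}\|\eta\|_p^p\int\chi^p-o(1).$$
Now use (9) at level $\alpha-\delta$, together with the auxiliary test. For small $\epsilon$ and $\delta$ the minimum power is arbitrarily close to $\Phi(u-z_\alpha)$.

*The bound on the power.* Choose a compactly supported $\psi$ with $[\psi]\le1$ and $\mathcal R(\psi)<(\kappa_2+\delta)P(\psi)$. Subtracting a distant translate, we may assume $\int\psi=0$. Apply a uniformly random orthogonal transformation, regard the result as a tile in a large cube, and form the tiled field $\xi$. Then $R_\xi$ is radial. With $P_0=E|\xi(0)|^p$,
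$$I_0=\int R_\xi(y)|y|^{-d/2}dy<(\kappa_2+\delta)P_0 .$$

Fill $\Omega$ with cubes of side $b_1/\log n$. In each, independently, choose a scale $\lambda\in[b_0,b_1/\log^2n]$ with defective density
$$\mu_n\lambda^{-sp-1},\qquad \mu_n=(1+\delta)\rho_n^p/(L^pP_0l_n).$$
The total probability is $O(n\mu_n)=O(l_n^{-1/2})$. If a scale is chosen, let $\eta_z$ consist of those tiles of an independent copy of $L\lambda^s\xi(\cdot/\lambda)$ that lie wholly in the cube. Otherwise let $\eta_z=0$.

Then $[\eta]\le L$ and $E\|\eta\|_p^p\sim(1+\delta)\rho_n^p$. Each cube contributes at most $Cb_1^{sp+d}=o(\rho_n^p)$, so the law of large numbers applies and this is a block prior. The first condition of Lemma 4(ii) holds because $nb_1^{2s+d}$ is constant.

The tiles have independent signs. So the covariance operator of $\eta_z$ is dominated by the restriction to its cube of convolution with
$$R_n(y)=\mu_nL^2\int_{b_0}^{b_1/\log^2n}\lambda^{-d/2}R_\xi(y/\lambda)\,\frac{d\lambda}\lambda .$$
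Regard $|y|^{d/2}R_n(y)/(\mu_nL^2)$ as a function of $\log|y|$. It is the convolution of the indicator of an interval of length $(1+o(1))l_n$ with a fixed integrable function of integral $I_0/S_d$. Hence
$$\|R_n\|_2^2\sim\mu_n^2L^4I_0^2\,l_n/S_d .$$
Since $\|C_n\|_2\le\|R_n\|_2$, Lemma 4 applies along subsequences with $v\le(1+\delta)(1+\delta/\kappa_2)u$. This completes the proof of Theorem 4.

## 3. A comparison of quadratic tests with the optimal ones.

Assume a3. Let $H_n'$ be any regular nonnegative definite sequence with $v(H_n')=1$, and consider the test $U(H_n')>z_\alpha$. This class contains the standardized statistic (1), centered at $E_0f_n$ and with its diagonal removed, for every bounded weight function of bounded support, every continuous positive $a$, and every bandwidth with $b\to0$ and $n^2b^d\to\infty$. It also contains Pearson's statistic with congruent cubical cells of such a side $b$.

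**COROLLARY.** *(i) Under the conditions of Theorem 1, this test can be asymptotically minimax only if $\|H_n'-H_n^*/v(H_n^*)\|_2=o(n)$. In particular Pearson's test is not asymptotically minimax.*

*(ii) In the Hölder case of Theorem 3 its minimum power is at most $\alpha+o(1)$, however large $c$ may be.*

For (i), apply Lemma 3 to linear combinations of $H_n'$ and the approximations to $H_n^*$ from part E. Along subsequences, the two standardized statistics are jointly asymptotically normal under the hypothesis. By Theorem 1(iii) their correlation must tend to one, which is the stated condition.

Pearson's kernel is proportional to $\sum_I1_I\otimes1_I$, which has norm $b^{d/2}$. Its inner product with a kernel $k(x-y)$ is
$$\int k(y)\prod_i(1-|y_i|/b)_+\,dy\le(2b/3)^{d/2}\|k\|_2 .$$
So its limiting correlation with the optimal statistic is at most $(2/3)^{d/2}$.

For (ii), fix a nonzero $T$-tile $\psi$ of integral zero and a large $\lambda$. In the units of part G, put $\pm\lambda^s\psi(\cdot/\lambda)$ on each cube of side $\lambda T$, independently with probability $c_1\lambda^{-sp}N^{-1/2}$. For a constant $c_1$ not depending on $\lambda$, this is a block prior. Its covariance satisfies $n^2\|C_n\|_2^2\le C\lambda^{4s+d-2sp}$.

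Since $EH_n'[\eta]\le\|H_n'\|_2\|C_n\|_2$, there are alternatives in $\mathcal F(\rho_n)$ with $\sup|\eta|\to0$ and $H_n'[\eta]\le C\lambda^{2s+d/2-sp}$. The exponent is negative because $p>p^*$. Apply Lemma 3 and let $\lambda\to\infty$.

In the setting of [15], two dimensions and bounded second derivatives, the dividing exponent is $p^*=5/2$. For a uniform hypothesis and any smaller $p$, total variation included, a properly chosen quadratic measure is asymptotically minimax among all tests. For larger $p$ the hardest alternatives are sums of peaks like those in the last section of [15], and the quadratic tests above miss the worst of them entirely.

Several questions remain. The constants (2), (5) and (6) and the kernel $K$ have not been found in closed form, and the tests use $s$, $q$, $p$ and $L$. Theorems 3 and 4 are proved only for the uniform hypothesis. For Sobolev balls the cases $p=p^*$ and $p\ge p^{**}$ are not treated here.
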